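# All-order optimality of smooth tests of regions among tests with the same bias

Claude

*Autonomous unpublished manuscript*

## Summary

Higher-order methods for the problem of regions, such as the multistep-multiscale bootstrap of Shimodaira (2004a, b), control the rejection probability on the boundary of the region. Here we study power. We consider a region with a smooth boundary for a mean vector, and a test that compares a defining function of the region with a smooth estimated critical value. The observations are assumed to have an exponential moment and a nonsingular covariance matrix.

We prove that, in a fixed neighbourhood of a boundary point, such a test is uniformly most powerful up to $O(n^{-m})$, for every $m$, among all tests with the same rejection probabilities on the boundary. The remainder is $O(e^{-cn})$ when the boundary and the critical value are analytic. If the test is uniformly $k$th-order accurate, no other test of that accuracy gains more than $O(n^{-k/2})$ in power. The results apply to full exponential families and to nonparametric models that contain the small exponential tilts of their members.

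For the normal hypothesis $\xi/\sigma\le\delta_0$ with $\delta_0>0$, we remove the remainder at sufficiently small levels: the noncentral $t$-test is then exactly uniformly most powerful unbiased. The proofs of the lemmas are collected in Appendix A.

## 1. Introduction.

Suppose that we test whether the mean $\eta$ of a $p$-dimensional observation belongs to a region $\mathcal R$ with a smooth boundary $\partial\mathcal R$ (Efron and Tibshirani, 1998). A test is $k$th-order accurate if its rejection probability on $\partial\mathcal R$ is $\alpha+O(n^{-k/2})$. Shimodaira (2004a, b) obtained $k=3$ for exponential families by the three-step multiscale bootstrap.

Accuracy alone does not justify a test, since rejecting at random has no bias at all. The classical reason for removing bias is that the unbiased tests contain a uniformly most powerful (UMP) member. The standard theorem, however, requires the boundary to be a hyperplane in the natural parameter (Lehmann and Romano, 2005, Section 4.4). Its proof conditions on a statistic that is complete on the boundary, and this device is not available for a general curved boundary.

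Asymptotic theory gives partial substitutes. Michel (1979) proved the asymptotic efficiency of the conditional tests for flat boundaries. First-order efficiency commonly implies second-order efficiency (Bickel, Chibisov and van Zwet, 1981), and Pfanzagl (1985) developed second-order theory for general models. The closest work is the third-order theory with nuisance parameters of Pfanzagl and Wefelmeyer (1978) and Amari (1985). There, the statistical curvature of Efron (1975) generally prevents a test from being UMP at order $n^{-1}$. These results compare explicit expansions of power functions up to a fixed low order. We know of no result for general curved boundaries that holds to all orders.

Theorem 1 gives such a result. Curvature of the boundary does not obstruct optimality at any order, provided that the model contains the exponential tilts generated by the statistics in use. The proof needs no Edgeworth expansion and no Cramér condition. It constructs a signed Lagrange multiplier for the generalized Neyman–Pearson lemma from derivatives of the likelihood along the boundary.

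Exact optimality is more delicate. Wijsman (1958) described the similar tests for a specified value of $\xi/\sigma$ in a normal population, and raised questions about the existence of an optimal one. Lehmann and Romano (2005, Section 6.6) list the existence of a UMP unbiased test of $\xi/\sigma\le\delta_0$, $\delta_0\ne0$, as an open question. McCormack (2025) studies related existence questions for multinomial models. Theorem 2 gives an affirmative answer for every $\delta_0>0$ and $n\ge2$ when the level is sufficiently small. We have not been able to prove this for all levels.

## 2. Optimality to all orders.

### 2.1 Statement of the result.

We observe an independent sample of size $n$ from a distribution $Q$ on an arbitrary space. Let $X\in\mathbb R^p$ be a function of one observation, with sample average $\bar X$ and mean $\eta(Q)$. For a fixed $K$, assume
$$
E_Q\exp(|X|/K)\le K,\qquad \operatorname{Cov}_Q(X)\ge K^{-1}I_p. \tag{2.1}
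$$
The tilt $Q_\theta$ is defined by $dQ_\theta\propto e^{\theta\cdot X}dQ$. A test is any measurable function of the whole sample with values in $[0,1]$.

In a neighbourhood of a point $\eta_0$, let $\mathcal R=\{F\le0\}$ and $\partial\mathcal R=\{F=0\}$. Here $F$ is $C^\infty$, $F(\eta_0)=0$ and $\nabla F(\eta_0)\ne0$. We call $\varphi_n$ a *smooth test* if, whenever $\bar X$ lies in this neighbourhood,
$$
\varphi_n=\begin{cases}1,&\sqrt n\,F(\bar X)>z_n(\bar X),\\ 0,&\sqrt n\,F(\bar X)<z_n(\bar X),\end{cases} \tag{2.2}
$$
where $z_n$ and each of its derivatives are bounded uniformly in $n$. We call it *analytic* if, in addition, $F$ and the $z_n$ extend to uniformly bounded holomorphic functions on a fixed complex neighbourhood of $\eta_0$.

Fix $0<\rho\le1/(2K)$. For a competing test $\varphi$, put
$$
\Delta=\sup\bigl\{|E_{Q_\theta}(\varphi-\varphi_n)|:\ |\theta|\le\rho,\ \eta(Q_\theta)\in\partial\mathcal R\bigr\},
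$$
$$
\Gamma=\operatorname{sign}\{F(\eta(Q))\}\;E_Q(\varphi-\varphi_n).
$$
Thus $\Delta$ measures the difference between the biases of the two tests. The gain $\Gamma$ is the increase in power outside $\mathcal R$, and the decrease in type I error inside $\mathcal R$.

**Theorem 1.** *Let $\varphi_n$ be a smooth test. There is a neighbourhood $\mathcal U$ of $\eta_0$ such that the following hold for all $n$, all tests $\varphi$, and all $Q$ satisfying (2.1) with $\eta(Q)\in\mathcal U$.*

*(i) For every $m\ge1$,*
$$\Gamma\le C_m(\Delta+n^{-m}).$$

*(ii) If $\varphi_n$ is analytic, then*
$$\Gamma\le C(\Delta^{c}+e^{-cn}).$$

*The positive constants $C_m$, $C$ and $c$ do not depend on $n$, $\varphi$ or $Q$.*

**Corollary.** *Let $Q$ be as in Theorem 1, and let $\mathcal B$ be the set of tilts appearing in the definition of $\Delta$.*

*(i) If a smooth test $\varphi_n$ and a sequence of competitors both have rejection probability $\alpha+O(n^{-k/2})$ uniformly on $\mathcal B$, then $\Gamma\le Cn^{-k/2}$.*

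*(ii) If an analytic test $\varphi_n$ has rejection probability exactly $\alpha$ on $\mathcal B$, then $\Gamma\le Ce^{-cn}$ for every competitor that is unbiased at level $\alpha$ in the exponential family generated by $Q$ and $X$.*

*The bounds are uniform over any set of such $Q$ on which the assumptions hold uniformly.*

Indeed, $\Delta=O(n^{-k/2})$ in (i), and $\Delta=0$ in (ii) by continuity of the power function. The competitor's bias must be bounded on both sides. Nothing is claimed about competitors that merely have level at most $\alpha$.

### 2.2 Examples.

*Full exponential families.* The tilts stay in the model. The one-sided Wald, score and signed likelihood ratio tests have the form (2.2). So does the test based on the third-order expansion of the pivot $\hat z_\infty$ of Shimodaira (2004a), because that expansion divided by $\sqrt n$ is a smooth function of $(\bar X,n^{-1/2})$. Wherever its third-order accuracy holds uniformly, this test is UMP up to $O(n^{-3/2})$ among all uniformly third-order accurate tests. It is the test that the three-step multiscale bootstrap approximates.

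*Exact tests.* The noncentral chi-square test of the spherical region $|\eta|\le1$ for a normal mean is analytic, with constant $z_n$. Near the boundary, no unbiased test improves its power by more than $Ce^{-cn}$.

*Nonparametric models.* Let the observation $\omega\in[0,1]$ have a density bounded away from zero and infinity, and take $X=(\omega,\ldots,\omega^p)$. For a hypothesis on a smooth function of moments, inversion of Edgeworth expansions gives critical values that are smooth functions of finitely many sample moments (Hall, 1983). These tests have the form (2.2) when $p$ is large enough. The alternative $Q$ in Theorem 1 is not confined to any parametric family, and the competitor may use the entire sample.

*The remainder.* The exponential order in (ii) cannot be improved under our assumptions. Take $X\sim N(\eta,1)$ and $F(x)=x$. Let $\varphi_n$ reject when $0<\bar X<1$ or $\bar X<-1$, and let $\varphi$ reject when $\bar X>0$. Then $\Delta=0$, while $\Gamma=e^{-n/2+o(n)}$ at $\eta=n^{-1/2}$.

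### 2.3 Coordinates at the projection.

Write $\varepsilon=n^{-1/2}$ and $q=p-1$. The letters $c,C$ denote positive constants independent of $n$, $\varphi$ and $Q$. We may assume that $n$ is large, since $\Gamma\le1$.

**Lemma 1.** *If $\mathcal U$ is small enough, each $Q$ in Theorem 1 has a tilt $P$ with mean $\bar\eta\in\partial\mathcal R$. There are a basis $e_1,\ldots,e_q,a$, numbers $l$ and $z$, and functions $\gamma$ and $g$ vanishing to second order at the origin, with the properties below. Put*
$$
u_i=\frac{e_i\cdot(\bar X-\bar\eta)}{\varepsilon},\qquad v=\frac{a\cdot(\bar X-\bar\eta)}{\varepsilon}-z,\qquad y=(u,v),\qquad\lambda=\frac l\varepsilon,
$$
*and let $E$ denote expectation under $P$.*

*(a) $Q=P_{la}$, and $F(\eta(Q))$ lies between $cl$ and $Cl$.*

*(b) For $|w|\le c$, the tilt of $P$ by $\sum_iw_ie_i+\gamma(w)a$ belongs to $\mathcal B$.*

*(c) Let $V(u)=g(\varepsilon u,\varepsilon)/\varepsilon$. For $|y|\le c/\varepsilon$, the test $\varphi_n$ rejects if $v>V(u)$ and accepts if $v<V(u)$.*

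*(d) $Ee^{\zeta\cdot y}\le Ce^{C|\zeta|^2}$ for $|\zeta|\le c/\varepsilon$, and $Ee^{\lambda v}\ge ce^{c\lambda^2}$.*

*Each derivative of $\gamma$ and $g$ is uniformly bounded on a fixed ball. In the analytic case these functions are holomorphic and uniformly bounded on a fixed complex ball.*

Up to normalization, the likelihood ratios with respect to $P$ of the alternative and of the boundary distributions are
$$
f(y)=e^{\lambda v},\qquad \ell_w(y)=\exp\{w\cdot u+v\gamma(\varepsilon w)/\varepsilon\}.
$$
We look for a combination of the polynomials $P_\beta=\partial_w^\beta\ell_w|_{w=0}$ that crosses $f$ on the critical surface $v=V(u)$. Each $P_\beta$ solves
$$
\partial_vh=\varepsilon^{-1}\gamma(\varepsilon\partial_u)h \tag{2.3}
$$
and equals $u^\beta$ at $v=0$. In (2.3), $\gamma$ stands for its Taylor series $\sum_{|\beta|\ge2}\gamma_\beta w^\beta$.

### 2.4 The multiplier.

Introduce formal variables $U_1,\ldots,U_q,T,l,e$ of weight one and $\hbar$ of weight two. They will be given the values
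$$
(U,T,l,e,\hbar)=(\varepsilon u,\varepsilon t,\varepsilon\lambda,\varepsilon,\varepsilon^2),\qquad t=v-V(u). \tag{2.4}
$$
Put $D_i=\partial_{U_i}-g_i(U,e)\partial_T$, where $g_i=\partial g/\partial U_i$. For $h=e^{S/\hbar}$, equation (2.3) and the condition $h=f$ on the critical surface become
$$
\partial_TS=\sum_{|\beta|\ge2}\gamma_\beta\,(\hbar D+DS)^\beta\,1,\qquad S|_{T=0}=l\,g(U,e). \tag{2.5}
$$

**Lemma 2.** *Equation (2.5) has a formal solution $S=lg+lTJ$, where $J$ has no constant term. Each coefficient of $J$ is uniformly bounded. Let $J_m$ be the sum of its terms of weight at most $m$. In the analytic case, with constants independent of $m$,*
$$
|J_m|\le Cs\quad\text{if}\quad |U_i|,|T|,|l|,|e|\le s\le c\quad\text{and}\quad|\hbar|\le s^2/m. \tag{2.6}
$$

Using the values (2.4), define
$$
\tilde h(u,v)=\exp\{\lambda V(u)+\lambda tJ_m\},\qquad
h=\sum_{|\beta|\le3m}c_\beta P_\beta,\qquad
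c_\beta=\frac{\partial_u^\beta\tilde h(0,0)}{\beta!}.
$$
The function $\tilde h$ is easy to compare with $f$, while expectations involving $h$ are controlled by $\Delta$. Put $\chi=\varphi_n-\varphi$ and $B=\{|y|\le R\}$, and let $\|\cdot\|_2$ be the $L^2$ norm under $P$.

**Lemma 3.** *Suppose that $|\lambda|\le R$.*

*(a) Fix $m$ and $M$, and let $R=M\sqrt{\log n}$. For large $n$, $|J_m|<1$ on $B$, and*
$$
\sup_B|h-\tilde h|\le C\varepsilon^m,\qquad \|h\|_2\le C,\qquad |E\chi h|\le C(1+|\lambda|)^C(\Delta+\varepsilon^m).
$$
*Here $C$ may depend on $m$ and $M$.*

*(b) In the analytic case, for every $c_2\in(0,1]$ there is $c_3>0$ with the following property. If $1\le m\le c_3n$ and $R=\sqrt m$, then $|J_m|<1$ on $B$, and*
$$
\sup_B|h-\tilde h|\le Ce^{-m},\qquad \|h\|_2\le Ce^{c_2m},\qquad |E\chi h|\le Ce^{Cm}\Delta^{c}.
$$
*Here the constants do not depend on $m$.*

### 2.5 Proof of Theorem 1.

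Let $C\le R\le c\sqrt n$. Lemma 1(d) gives $\Pr(B^c)\le Ce^{-cR^2}$ under $P$, and $\|f\|_2\le Ce^{C\lambda^2}$ for $|\lambda|\le R$. We can therefore fix $c_1,c_2\in(0,1]$ so small that, for $|\lambda|\le c_1R$,
$$
\bigl(\|f\|_2+e^{c_2R^2}\bigr)\Pr(B^c)^{1/2}\le Ce^{-cR^2}. \tag{2.7}
$$

Suppose first that $|\lambda|>c_1R$. By Lemma 1(a) and (2.2), $\varphi_n$ makes the correct decision whenever $|\bar X-\eta(Q)|\le c|l|$. Bernstein's inequality gives $\Gamma\le Ce^{-c\lambda^2}\le Ce^{-cR^2}$.

Suppose next that $|\lambda|\le c_1R$, with $R$ chosen as in Lemma 3. On $B$ we have
$$
f-\tilde h=e^{\lambda V(u)}\bigl(e^{\lambda t}-e^{\lambda tJ_m}\bigr),
$$
which has the sign of $\lambda t$. Lemma 1(c) gives $\chi t\ge0$. Hence $\operatorname{sign}(\lambda)\chi(f-\tilde h)\ge0$ on $B$. Since $\Gamma=-\operatorname{sign}(\lambda)E\chi f/Ef$, it follows that
$$
\Gamma\,Ef\le|E\chi h|+\sup_B|h-\tilde h|+(\|f\|_2+\|h\|_2)\Pr(B^c)^{1/2}. \tag{2.8}
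$$

For (i), choose $M$ so that the terms $e^{-cR^2}$ above are at most $n^{-m}$. Apply Lemma 3(a) with $2m$ in place of $m$. The polynomial factor in $\lambda$ is absorbed by $Ef\ge ce^{c\lambda^2}$, and (i) follows.

For (ii), Lemma 3(b), (2.7) and (2.8) give, in both ranges of $\lambda$,
$$
\Gamma\le Ce^{Cm}\Delta^c+Ce^{-cm}\qquad(C\le m\le c_3n).
$$
Take $m$ to be the integer part of $\min\{c_3n,\ c'\log(1/\Delta)\}$, with $c'$ small. If this number is below the required constant, the assertion follows from $\Gamma\le1$. ∎

## 3. Exact optimality for the standardized mean.

Let $Y_1,\ldots,Y_n$ be independent $N(\xi,\sigma^2)$ variables, $n\ge2$, with both parameters unknown. Put $\delta=\xi/\sigma$, and consider the hypothesis $\delta\le\delta_0$. The notation of this section is independent of Section 2. A sufficient statistic is
$$
r=\Bigl(\sum Y_i^2\Bigr)^{1/2},\qquad u=\sum Y_i/r\in(-\sqrt n,\sqrt n).
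$$
The noncentral $t$-test is $\varphi^*=1\{u>k\}$, where $k$ gives rejection probability $\alpha$ at $\delta_0$. Its power increases with $\delta$, so it is unbiased. We have $k>0$ exactly when $\alpha<\Phi(\sqrt n\,\delta_0)$.

**Theorem 2.** *For every $M>0$ there is $x_M>0$ with the following property. If*
$$
0<\sqrt n\,\delta_0\le M,\qquad k>0,\qquad \delta_0(\sqrt n-k)\le x_M,
$$
*then $\varphi^*$ is UMP against $\delta>\delta_0$ among all tests with rejection probability $\alpha$ on $\delta=\delta_0$. In particular, it is UMP unbiased.*

Since $k\to\sqrt n$ as $\alpha\to0$, the theorem applies to every $n\ge2$ and $\delta_0>0$ at all sufficiently small levels. Taking $M=1$ shows that it also applies to every $\alpha\le1/2$ when $\sqrt n\,\delta_0$ is positive and below an absolute constant.

Put $K_a(r)=e^{ar-r^2/2}$. The density of $(u,r/\sigma)$ has the form $c(\delta)\,\nu(u)\,r^{n-1}K_{\delta u}(r)$, with $\nu$ positive and integrable. Define
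$$
L=\partial_a^2-a\partial_a,\qquad Z=-r\partial_r,\qquad \psi_z(a)=\int_0^\infty r^{z-1}K_a(r)\,dr .
$$
All Mellin transforms are taken on the line $\operatorname{Re}z=n$. We have $LK_a=ZK_a$, and therefore $L\psi_z=z\psi_z$.

The next lemma is a reflection principle with a positive kernel. It uses a transformation operator of the kind familiar from inverse spectral theory (Marchenko, 1986).

**Lemma 4.** *For $A>0$ and $x>0$ there is a finite positive measure $\mu_x$ on $[A-x,A]$, independent of $z$, such that every solution of $LU=zU$ with $U(A)=0$ satisfies*
$$
U(A+x)+\int U\,d\mu_x=0 .
$$
*The measure depends weakly continuously on $x$. Its mass tends to one as $x\to0$, uniformly for $0<A\le M$.*

**Lemma 5.** *For every $M$ there is $x_M>0$ such that the following holds for $0<A\le M$ and $s>1$. The transform $\psi_z(A)$ has no zeros on $\operatorname{Re}z=n$. For $a\le A+x_M$ there are jointly measurable functions $h_a(r)$, bounded in $L^1(r^{n-1}dr)$ uniformly in $a$, with*
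$$
\int_0^\infty r^{z-1}h_a(r)\,dr=\frac{\psi_z(sA)\psi_z(a)}{\psi_z(A)},\qquad (a-A)\{K_{sa}(r)-h_a(r)\}\ge0. \tag{3.1}
$$

*Proof of Theorem 2.* Fix $\delta>\delta_0$, and take $A=\delta_0k$ and $s=\delta/\delta_0$. Every value $a=\delta_0u$ is covered by Lemma 5. By sufficiency, we may take the competitor $\varphi$ to be a function of $(u,r)$. Put $\chi=\varphi^*-\varphi$ and
$$
I(\sigma)=\iint\chi(u,\sigma r)\,h_{\delta_0u}(r)\,r^{n-1}\nu(u)\,dr\,du .
$$
This function is bounded and continuous. Let $I_0(\sigma)$ be the same integral with $K_{\delta_0u}$ in place of $h_{\delta_0u}$. Similarity of the two tests gives $I_0\equiv0$.

By (3.1), $h_a*K_A=K_a*K_{sA}$, where $*$ is convolution on the multiplicative group. Hence
$$
\int_0^\infty I(\sigma r)K_A(r)r^{n-1}dr=\int_0^\infty I_0(\sigma r)K_{sA}(r)r^{n-1}dr=0 .
$$
Wiener's theorem states that a bounded function vanishes almost everywhere if it is annihilated by convolution with an integrable function whose Fourier transform has no zeros. Applied in the variable $\log\sigma$, it gives $I\equiv0$. Therefore
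$$
E_{\delta,\sigma}\chi=c(\delta)\iint\chi(u,\sigma r)\{K_{\delta u}(r)-h_{\delta_0u}(r)\}\,r^{n-1}\nu(u)\,dr\,du .
$$
Both $\chi$ and the expression in braces are nonnegative for $u>k$ and nonpositive for $u<k$. Thus $E_{\delta,\sigma}\chi\ge0$. ∎

## A. Proofs of the lemmas.

### A.1 Proof of Lemma 1.

By (2.1), the cumulant function of $X$ is holomorphic and uniformly bounded on a fixed complex ball. Its Hessian lies between $cI_p$ and $CI_p$ on a fixed real ball. Write $\eta(\theta)=\eta(Q_\theta)$, and consider the map
$$
(\theta,l')\longmapsto\bigl(\theta+l'\nabla F(\eta(\theta)),\ F(\eta(\theta))\bigr).
$$
At the origin its value is $(0,F(\eta(Q)))$. Its derivative there has a uniformly bounded inverse, because $\nabla F^\top\operatorname{Cov}_Q(X)\nabla F\ge c$. Its second derivatives are uniformly bounded. For small $\mathcal U$, the inverse function theorem gives a zero $(\bar\theta,l')$ of size $O(|F(\eta(Q))|)$.

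Put $P=Q_{\bar\theta}$, $\Sigma=\operatorname{Cov}_P(X)$, $a=\nabla F(\bar\eta)/|\nabla F(\bar\eta)|$ and $l=l'|\nabla F(\bar\eta)|$. Then $Q=P_{la}$ and
$$
F(\eta(Q))=l\,|\nabla F(\bar\eta)|\,a^\top\Sigma a+O(l^2).
$$
This proves (a).

Let $e_1,\ldots,e_q$ be an orthonormal basis of $(\Sigma a)^\perp$. This is the tangent space of the boundary in the tilt parameter. The basis obtained by adding $a$ is uniformly well conditioned. The implicit function theorem gives $\gamma$. Taking $\mathcal U$ so small that $|\bar\theta|\le\rho/2$, we obtain (b).

Next solve $F(x)-ez_n(x)=0$ for $a\cdot(x-\bar\eta)$ in terms of $e$ and $U_i=e_i\cdot(x-\bar\eta)$. The solution is $ze+g(U,e)$, where $z=z_n(\bar\eta)/|\nabla F(\bar\eta)|$ is bounded and $g$ vanishes to second order. This proves (c). The bounds on $\gamma$ and $g$, real or holomorphic, come from the same applications of the implicit function theorem.

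The cumulant function of $X-\bar\eta$ under $P$ lies between $c|\theta|^2$ and $C|\theta|^2$ near zero. Independence and the boundedness of $z$ now give (d). ∎

### A.2 Proof of Lemma 2.

We seek $S$ with all terms of weight at least three. The part of weight $j$ on the right of the differential equation in (2.5) involves only the parts of $S$ of weight at most $j$. Integration in $T$ therefore determines the part of weight $j+1$. By induction, $S$ is divisible by $l$, and $S-lg$ is divisible by $T$. This gives $J$. Each coefficient is a polynomial in finitely many Taylor coefficients of $g$ and $\gamma$.

In the analytic case we use majorants with factorial weights, an idea from the theory of analytic symbols (Boutet de Monvel and Krée, 1967). Write a formal series as $H=\sum H_{a,k}\hbar^k$, where $H_{a,k}$ is homogeneous of degree $a$ in $(U,T,l,e)$. Let $\ll$ denote coefficientwise majorization. Let $[H_{a,k}]$ be the least number $b$ with
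$$
H_{a,k}\ll b\,(U_1+\cdots+U_q+T+l+e)^a,
$$
and put
$$
N(H)(x)=\sum_{a,k}[H_{a,k}]\,\omega(a,k)\,x^{a+2k},\qquad \omega(a,k)=\frac{a!}{(a+k)!}.
$$
For $\partial=\partial_{U_i}$ or $\partial_T$, we have
$$
\begin{gathered}
N(H_1H_2)\ll N(H_1)N(H_2),\qquad N(\partial H)\ll N(H)',\\
N(\hbar\,\partial H)\ll xN(H),\qquad N\Bigl(\int_0^TH\,dT\Bigr)'\ll2N(H).
\end{gathered} \tag{A.1}
$$
These four relations follow, respectively, from
$$
\begin{gathered}
\omega(a+a',k+k')\le\omega(a,k)\,\omega(a',k'),\qquad a\,\omega(a-1,k)=(a+k)\,\omega(a,k),\\
a\,\omega(a-1,k+1)=\omega(a,k),\qquad \frac{\omega(a+1,k)}{a+1}=\frac{\omega(a,k)}{a+k+1}.
\end{gathered}
$$

Put $Y=N(S)'$, $\pi=1+\sum_iN(g_i)$ and $\gamma^+(x)=\sum_\beta|\gamma_\beta|x^{|\beta|}$. By (A.1), applying $\hbar D_i+D_iS$ multiplies a majorant by at most $\pi(x+Y)$. Equation (2.5) thus gives
$$
Y\ll N(lg)'+2\gamma^+\bigl(\pi\cdot(x+Y)\bigr). \tag{A.2}
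$$
Replace $N(lg)'$, $\pi$ and $\gamma^+$ by fixed convergent majorants with the same orders of vanishing. This is possible by the uniform holomorphic bounds.

Since $\gamma^+$ vanishes to second order, each coefficient on the right of (A.2) involves only earlier coefficients of $Y$. Hence $Y$ is majorized by the solution, vanishing at zero, of the corresponding equality. That solution is analytic at zero by the implicit function theorem. Consequently
$$
[S_{a,k}]\le C^{a+2k}(a+k)^k.
$$
The absolute values of the coefficients of $J$ with weight $j$ and factor $\hbar^k$ therefore sum to at most $C^{j+2}(j+2)^k$. Under the conditions of (2.6), the part of weight $j$ is at most $(Cs)^j$ in modulus for $1\le j\le m$. Summing over $j$ proves (2.6). ∎

### A.3 Proof of Lemma 3.

Regard $\varepsilon$ as a variable, with $g$, $\gamma$, $y$ and $\lambda$ fixed. Under (2.4), $\hat h=e^{S/\hbar}$ is a formal series in $\varepsilon$. The coefficient of $\varepsilon^j$ in $S/\hbar$ is a polynomial of degree at most $j+2$, and only $j\ge1$ occurs. The coefficient of $\varepsilon^j$ in $\hat h$ therefore has degree at most $3j$.

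A solution of (2.3) with polynomial coefficients is determined by its value at $v=0$, since the operator on the right has a factor $\varepsilon$. Thus $\hat h$ is obtained from $\hat h(u,0)$ by replacing each $u^\beta$ with $P_\beta$. Also, $\tilde h$ agrees with $\hat h$ through order $\varepsilon^m$. It follows that
$$
h-\tilde h\ \text{ vanishes to order }m+1\text{ at }\varepsilon=0. \tag{A.3}
$$
For the actual value $\varepsilon=n^{-1/2}$, put $b(w)=E\chi\ell_w$. By Lemma 1(b),
$$
E\chi h=\sum_{|\beta|\le3m}c_\beta\,\partial^\beta b(0),\qquad |b(w)|\le\Delta\,E\ell_w\quad(w\text{ real},\ |\varepsilon w|\le c). \tag{A.4}
$$

*Part (a).* For $0\le\varepsilon\le n^{-1/2}$ and $y\in B$, we have $V=O(\varepsilon R^2)$ and $J_m=O(\varepsilon R)$. The exponent of $\tilde h$ is $O(\varepsilon R^3)=o(1)$. Each derivative of $\tilde h$ in $(u,\varepsilon)$ is bounded by a constant times a power of $R$. The $P_\beta$ are polynomials in $(y,\varepsilon)$ with bounded coefficients. Taylor's theorem and (A.3) give
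$$
\sup_B|h-\tilde h|\le C\varepsilon^{m+1}R^C\le C\varepsilon^m .
$$
At $y=0$ the derivative bounds hold with $1+|\lambda|$ in place of $R$. Since $\tilde h=1$ at $\varepsilon=0$,
$$
|c_\beta-1\{\beta=0\}|\le C\varepsilon(1+|\lambda|)^C. \tag{A.5}
$$
Together with Lemma 1(d), this bounds $\|h\|_2$.

On $|w|\le1$ we have $|b|\le C\Delta$, and every derivative of $b$ is uniformly bounded by Lemma 1(d). Apply the equivalence of norms on polynomials of degree less than $N$ to the Taylor polynomial of $b$ on the ball of radius $d\le1$. This gives
$$
|\partial^\beta b(0)|\le C_N\bigl(\Delta d^{-|\beta|}+d^{N-|\beta|}\bigr)\qquad(|\beta|<N).
$$
Take $d=\varepsilon^{1/(3m)}$ and $N=3m(m+1)$. Then $\varepsilon|\partial^\beta b(0)|\le C(\Delta+\varepsilon^m)$ for $|\beta|\le3m$. Equations (A.4) and (A.5) give the last assertion.

*Part (b).* We choose a large constant $M\ge2$, then a small constant $\kappa$. Let $\varepsilon$ and $u$ be complex, with $|\varepsilon|\le\kappa/R$, $|u_i|\le MR$ and $|v|\le R$. For small $\kappa$ we have $|V|\le C\kappa M^2R\le R$. By (2.6), $|J_m|\le C\kappa M<1$. Decreasing $\kappa$ if necessary, we get $|\tilde h|\le e^{c_2m}$. Cauchy's estimate gives
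$$
|c_\beta|\le e^{c_2m}(MR)^{-|\beta|}. \tag{A.6}
$$
For real $y$ and $1\le|\beta|\le3m$, apply Cauchy's estimate to $\ell_w$ on the polydisc of radius $|\beta|/(|y|+R)\le3R$. There $|\ell_w|\le e^{C|\beta|}$, so
$$
|P_\beta(y)|\le\{C(|y|+R)\}^{|\beta|}, \tag{A.7}
$$
with $C$ independent of $M$.

If $M$ is large enough, (A.6) and (A.7) give $|h|\le Ce^m$ on $B$ throughout the disc $|\varepsilon|\le\kappa/R$. The Schwarz lemma and (A.3) yield
$$
\sup_B|h-\tilde h|\le Ce^m(|\varepsilon|R/\kappa)^{m+1}.
$$
At $\varepsilon=n^{-1/2}$ this is at most $Ce^{-m}$, provided that $c_3$ is small.

Next, $(|y|+R)^j\le R^je^{j|y|/R}$. For $j\le6m$, Lemma 1(d) bounds its expectation by $C(CR)^j$. Hence $\|P_\beta\|_2\le C(CR)^{|\beta|}$, and (A.6) gives $\|h\|_2\le Ce^{c_2m}$ for large $M$.

Finally, $b$ is holomorphic and bounded by $Ce^{Cm}$ on the polydisc of radius $2R$. At the real points of that polydisc it is bounded by $Ce^{Cm}\Delta$. The two-constants theorem, applied to one variable at a time, gives $|b|\le Ce^{Cm}\Delta^c$ on the polydisc of radius $R$, with $c$ depending only on $q$. Therefore
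$$
|\partial^\beta b(0)|\le C(3R)^{|\beta|}e^{Cm}\Delta^c\qquad(|\beta|\le3m).
$$
Substitution of this and (A.6) in (A.4) completes the proof. ∎

### A.4 Proof of Lemma 4.

Write $U(a)=e^{a^2/4}V(a)$. Then $V''=(z+q(a))V$, where $q(a)=a^2/4-1/2$. For $0\le y\le x$, use the coordinates $\xi=(x+y)/2$ and $\zeta=(x-y)/2$. Define $\kappa$ by
$$
\kappa[\xi,\zeta]=\frac A4(\xi^2-\zeta^2)+\int_\zeta^\xi\!\int_0^\zeta\xi'(A+\zeta')\,\kappa[\xi',\zeta']\,d\zeta'\,d\xi' .
$$
Successive approximation converges on bounded sets to a smooth solution. Every term is nonnegative, so $\kappa\ge0$. Also $\kappa=O(x^2)$ as $x\to0$, uniformly for $A\le M$. In the original coordinates,
$$
\kappa_{xx}-\kappa_{yy}=\{q(A+x)-q(A-y)\}\kappa,\qquad \kappa(x,0)=0,\qquad \kappa(x,x)=Ax^2/4 .
$$
Put
$$
W(x)=V(A-x)+\int_0^x\kappa(x,y)V(A-y)\,dy .
$$
Differentiate twice and integrate by parts twice, using $V(A)=0$. The integral terms cancel, leaving
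$$
W''-\{z+q(A+x)\}W=\Bigl\{q(A-x)-q(A+x)+2\frac{d}{dx}\kappa(x,x)\Bigr\}V(A-x)=0 .
$$
Since $W(0)=0$ and $W'(0)=-V'(A)$, uniqueness gives $W(x)=-V(A+x)$. Returning to $U$, we obtain the required measure. It has an atom of mass $e^{Ax}$ at $A-x$, and a nonnegative density of total mass $O(x^3)$. ∎

### A.5 Proof of Lemma 5.

Constants in this proof depend only on $M$. Put $F_a=K_{sa}$. Direct differentiation gives
$$
(L-Z)F_a=G_a,\qquad G_a=(s^2-1)r^2K_{sa}\ge0. \tag{A.8}
$$

*The side $a\le A$.* Let $\Xi_t$ be the Ornstein–Uhlenbeck process with generator $L$, started at $a$. Its hitting time $\tau$ of $A$ is almost surely finite. Up to time $\tau$, the process $e^{-zt}\psi_z(\Xi_t)$ is a bounded martingale. Hence
$$
\psi_z(a)=\psi_z(A)\,E_ae^{-z\tau}.
$$
If $\psi_z(A)$ were zero, $\psi_z$ would vanish on a half-line. This is excluded by uniqueness of Laplace transforms.

Define $h_a(r)=E_aF_A(re^\tau)$. It has the transform in (3.1), and its $L^1(r^{n-1}dr)$ norm is at most that of $F_A$. By (A.8), $F_{\Xi_t}(re^t)$ is a bounded submartingale up to time $\tau$. Thus $h_a\ge F_a$.

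*Operators for the side $a>A$.* Let $a=A+x$, with $x\le1$ small. Let $C_z(a')$ solve $LU=zU$ with value $1$ and derivative $0$ at $A$. Let $S_z(b,a')$ solve the same equation in $a'$ with value $0$ and derivative $1$ at $b$. Write
$$
C_z(a')=\sum_{j\ge0}c_j(a')z^j,\qquad S_z(b,a')=(a'-b)\sum_{j\ge0}\sigma_j(b,a')z^j .
$$
Suppose that $|a'-A|\le x$ and that $b$ lies between $A$ and $a'$. We have $S_0(b,a')=\int_b^{a'}e^{(t^2-b^2)/2}dt$. Successive integration against this kernel shows that, for small $x$,
$$
c_0=1,\qquad \tfrac12\le\sigma_0\le2,\qquad |c_j|,\ |\sigma_j|\le\frac{(2x)^{2j}}{(2j)!}\quad(j\ge1). \tag{A.9}
$$

Put $\Omega=1+sr+r^2$, and let $H$ be $F_A$ or $G_b$. For complex $T$ with $|T|\le1$, we have $|H(re^T)|\le e^{C|T|\Omega}H(r)$. Cauchy's estimate with radius $\min(1,j/\Omega)$ gives $|Z^jH|\le C^j\max(j,\Omega)^jH$. Since $j^j/(2j)!\le1/j!$, it follows that
$$
\sum_{j\ge1}\frac{(2x)^{2j}}{(2j)!}\,|Z^jH|\le\bigl(e^{Cx\sqrt\Omega}-1\bigr)H. \tag{A.10}
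$$
We may therefore substitute $Z$ for $z$ in the two series, apply them to $H$, and take Mellin transforms term by term.

Put $\mathcal E(z)=C_z(a)+\int C_z\,d\mu_x$. By Lemma 4, every solution of $LU=zU$ satisfies
$$
U(a)+\int U\,d\mu_x=\mathcal E(z)U(A). \tag{A.11}
$$
Define
$$
h_a=\mathcal E(Z)F_A-\int h_{a'}\,\mu_x(da').
$$
Equation (A.11) with $U=\psi_z$ gives the transform in (3.1), and (A.10) gives the norm bound. Since $h_{a'}\ge F_{a'}$ for $a'\le A$, it remains to prove
$$
\mathcal E(Z)F_A\le F_a+\int F_{a'}\,\mu_x(da'). \tag{A.12}
$$

Put $D(a')=\int_A^{a'}S_Z(b,a')G_b\,db$. By (A.8) and variation of constants, the Mellin transform of $F_{a'}-D(a')$ solves $LU=zU$. Applying (A.11) and using uniqueness of Mellin transforms, we find that the right side of (A.12) minus its left side is
$$
D(a)+\int D(a')\,\mu_x(da').
$$
Consequently (A.12) holds at a given $r$ if
$$
\frac{S_Z(b,a')G_b}{a'-b}\ge0 \tag{A.13}
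$$
for all the pairs $b\ne a'$ considered in (A.9). Three cases cover all $s>1$ and $r>0$.

*Case 1: $x\sqrt\Omega\le c_1$.* For a small constant $c_1$, (A.9) and (A.10) show that the term $j=0$ dominates the rest of the series. This gives (A.13).

Outside Case 1, the same estimates and Lemma 4 provide a constant $\Lambda\ge1$ such that
$$
|\mathcal E(Z)F_A|\le3e^{Cx\sqrt\Omega}F_A\le e^{\Lambda x\sqrt\Omega}F_A .
$$

*Case 2: $x\sqrt\Omega>c_1$ and $s\ge2\Lambda$.* Since $F_a=e^{srx}F_A$, inequality (A.12) holds if $sr\ge\Lambda\sqrt\Omega$. If this fails, then
$$
\Omega=1+sr+r^2<1+\Lambda\sqrt\Omega+\Omega/4,
$$
and so $\sqrt\Omega\le3\Lambda$. That is impossible when $x\le c_1/(3\Lambda)$.

*Case 3: $s<2\Lambda$.* Fix $b$ and $r$, and put $Y(a',\beta)=S_Z(b,a')(r^2K_\beta)$. The series may be differentiated term by term, because estimates of the form (A.9) and (A.10) give locally uniform convergence for complex $a'$ and $\beta$. Since $Z(r^2K_\beta)=(L_\beta-2)(r^2K_\beta)$, we obtain the hyperbolic problem
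$$
L_{a'}Y=(L_\beta-2)Y,\qquad Y(b,\beta)=0,\qquad \partial_{a'}Y(b,\beta)=r^2K_\beta .
$$
Riemann's representation (Courant and Hilbert, 1962, Chapter V) gives
$$
Y(a',\beta)=\frac12\int_{\beta-d}^{\beta+d}\mathcal K(a',\beta;b,\beta')\,r^2K_{\beta'}\,d\beta',\qquad d=a'-b .
$$
The Riemann function $\mathcal K$ is jointly continuous and equals one when its two points coincide. It does not depend on $r$, because the differential equation does not.

We need only $\beta=sb$, so all the variables lie in a compact set determined by $M$. Thus $\mathcal K>0$ on the range of integration when $x$ is small enough. This proves (A.13) for every $r$.

All the restrictions on $x$ depend only on $M$. Their minimum defines $x_M$. ∎
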